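# Beyond Fixed Policies: Minimax Limits of Consumer Surplus Evaluation under Softmax Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

Cumulative propensity weighting estimates the consumer surplus of a given pricing policy at the root-$n$ rate, however concentrated that policy is. This paper determines how much of that guarantee survives when prices are drawn from a softmax of the true, unknown revenue curve. For log-concave Hölder demand, we find the minimax exponent for both standard and inequality-aware surplus. The result covers every price smoothness above two, every feature dimension and smoothness, and every polynomial growth rate of the inverse temperature except one critical rate. It includes exact revenue maximization.

Root-$n$ estimation is impossible throughout this range. Below the critical rate, the exponent is the lower envelope of an infinite family indexed by the order of a bias term, and every order is decisive for some parameters. At the critical rate the exponent can jump. With six features and smoothness $5/2$, it falls from $7/32$ to $6/32$ as the inverse temperature passes $n^{1/4}$.

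## 1 Introduction

Regulators want to know what personalized pricing will cost consumers before it is widely deployed. Bian, Biggs, Gao and Qi (2026) show that randomized historical prices can answer this question for a policy specified in advance. Their cumulative propensity weighting (CPW) estimator reweights purchases by the distribution function of the target policy. A distribution function never exceeds one, so even a deterministic policy can be audited at the root-$n$ rate.

The policy in their auto-loan application is a softmax of fitted revenue on a price grid. They note that this rule becomes myopic revenue maximization as its parameter grows. Their theory takes the target policy as known, which suits the audit of one fitted model. A firm that keeps learning, however, moves toward the softmax of the true revenue curve. The lasting welfare effect of the pricing rule therefore depends on demand twice, through what customers will pay and through what they are charged. The second dependence matters because a small error in the optimal price changes surplus at first order, although it changes revenue only at second order.

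We determine how accurately this effect can be estimated when prices are continuous. Let the inverse temperature be $\gamma=n^{2g+o(1)}$, so that a customer's price varies over a range of about $n^{-g}$. We prove that the minimax error is $n^{-\rho(g)+o(1)}$ for an explicit piecewise linear function $\rho$. It has three notable properties.

First, $\rho(g)<1/2$ for every $g>0$. No refinement of CPW restores the root-$n$ rate, even when the sampling design is known.

Second, linear and quadratic terms do not suffice to describe $\rho$. For every $k$, there are parameters at which the rate is set by a term of order $k$.

Third, $\rho$ can be discontinuous. The critical point $g_c$ is where the firm's price dispersion equals the accuracy with which one customer type's optimal price can be learned. For $g>g_c$, softmax pricing has the same exponent as exact revenue maximization. For $g<g_c$, it can be easier by a fixed power of $n$, however close $g$ is to $g_c$.

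## 2 Related Work

### 2.1 Consumer Surplus and Demand-Dependent Policies

The observation model, the inequality-aware surplus, the softmax rule and the use of log-concavity are taken from Bian et al. (2026). Dubé and Misra (2023) study welfare under optimized personalized prices with parametric demand.

Without features, the maximizer of an $s$-smooth regression function is estimable at rate $n^{-(s-1)/(2s+1)}$; see Akhavan, Gogolashvili and Tsybakov (2022). With features, the closest results concern integrals on or above an unknown level set (Qiao, 2021; Chen and Gao, 2025; Chen, Chen and Gao, 2025). These papers attain a one-dimensional rate when smoothness is high relative to dimension. Surplus under exact revenue maximization is an integral of this kind, over the set where marginal revenue is negative. The first of our three rates for $\gamma=\infty$ is the counterpart of theirs, and the other two describe what happens when it fails.

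For finitely many actions, Whitehouse, Austern and Syrgkanis (2025) use softmax smoothing for root-$n$ inference on the optimal value. Van der Laan, Bibaut and Kallus (2026) give efficient estimators for softmax policy values at a fixed temperature. These works do not characterize nonparametric minimax risk as a function of temperature, which is our subject.

### 2.2 Nonlinear Functional Estimation

For smooth integral functionals of a density, linear and quadratic terms set the minimax rate (Bickel and Ritov, 1988; Birgé and Massart, 1995). Our estimator keeps only selected resolutions of each Taylor term, an idea due to Kerkyacharian and Picard (1996) and Robins et al. (2008). Our cumulant bound is a uniform version of a classical order calculation (James and Mayne, 1962). Richardson extrapolation in a smoothing parameter appears in Chizat et al. (2020) and Bach (2021).

Our lower bounds use priors with matching moments (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011) and cellwise Hellinger bounds (Robins et al., 2009). Our third rate for $\gamma=\infty$ follows a known pattern: a functional of finite smoothness incurs the nuisance error raised to that smoothness (Ibragimov, Nemirovskii and Khas'minskii, 1986; Koltchinskii and Zhilova, 2021).

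### 2.3 Organization

Section 3 sets up the problem and Section 4 constructs the estimator. Section 5 states the minimax theorem and its consequences, and Section 6 concludes. The appendices contain the remaining proofs.

## 3 Problem Formulation

A customer has features $X\in[0,1]^d$, with $d\ge1$, and a valuation $V\in[0,1]$. The customer is offered a price $P\in[0,1]$, and $Y=\mathbb I(V>P)$ records the purchase. We observe $n$ independent copies of $O=(X,P,Y)$. Demand, revenue and surplus at price $p$ are
$$\mu(x,p)=\mathbb P(V>p\mid X=x),\qquad R(x,p)=p\mu(x,p),\qquad H(x,p)=\int_p^1\mu(x,z)\,dz.$$

**Assumption 1 (Design).** $P$ is independent of $V$ given $X$. The density $q(x,p)=f(x)\pi_D(p\mid x)$ of $(X,P)$ is known, bounded, and bounded away from zero.

**Assumption 2 (Log-concavity).** For every $x$, $\mu(x,\cdot)$ is nonincreasing and log-concave, with $\mu(x,0)=1$ and $\mu(x,1)=0$.

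**Assumption 3 (Smoothness).** For fixed $s>2$, $\beta>0$ and $M\ge2$, we have $\|\mu(x,\cdot)\|_{C^s}\le M$ for all $x$ and $\|\mu(\cdot,p)\|_{C^\beta}\le M$ for all $p$.

Here, with $\ell=\lceil s\rceil-1$, the $C^s$ norm is the largest of the sup norms of the derivatives up to order $\ell$ and the $(s-\ell)$-Hölder constants of those of order $\ell$. Let $\mathcal M$ be the class of demand functions satisfying Assumptions 2 and 3. On this class, $R(x,\cdot)$ has a unique maximizer $p^*(x)$ (Lemma 1).

For $1\le\gamma<\infty$, the softmax policy is
$$\pi_\gamma(p\mid x)=\frac{e^{\gamma R(x,p)}}{\int_0^1e^{\gamma R(x,z)}dz}.$$
The policy $\pi_\infty$ charges $p^*(x)$. Fix $r\ne0$ and define
$$h_\gamma(x)=\int H(x,p)\,\pi_\gamma(dp\mid x),\qquad \mathcal S^r(\pi_\gamma)=\mathbb E[h_\gamma(X)^r].$$
The case $r=1$ is standard surplus, and $r<1$ gives the inequality-aware surplus. We study
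$$\mathfrak R_n(\gamma)=\inf_{\widehat{\mathcal S}}\ \sup_{\mu\in\mathcal M}\ \mathbb E\big|\widehat{\mathcal S}-\mathcal S^r(\pi_\gamma)\big|$$
along sequences $\gamma=\gamma_n\in[1,\infty]$ with $\log\gamma_n/(2\log n)\to g\in(0,\infty]$. Throughout, $L=\log n$ and
$$\omega=\gamma^{-1/2},\quad a=s-1,\quad A=2s+1,\quad D=\frac{ds}{\beta},\quad u_0=\frac1{A+D},\quad g_c=au_0 .$$
Thus $\omega$ is the scale of price dispersion and $D$ is the effective dimension of the features. Note that $u_0<g_c<1/2$.

### 3.1 Baseline Solution: Train, Then Audit

For a known policy with distribution function $F^\pi$, CPW averages $F^\pi(P\mid X)Y/\pi_D(P\mid X)$. This variable is bounded and unbiased for standard surplus.

One can therefore fit a policy on half of the data and apply CPW to the other half. The result estimates the surplus of the fitted policy. Kernel smoothing locates $p^*(x)$ to within $n^{-g_c}$, up to logarithms (Appendix C), and for $\gamma=\infty$ the audit inherits this error bound. The optimal error turns out to be polynomially smaller.

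## 4 Cumulant Representation and Estimation

Fix $\gamma<\infty$ and a price interval $\mathcal W$. For a bounded function $\nu$ on $[0,1]$, let $H_\nu(p)=\int_p^1\nu$. Let $\pi_\nu$ be the law on $\mathcal W$ with density proportional to $e^{\gamma p\nu(p)}$, and set $\mathcal H(\nu)=\int H_\nu\,d\pi_\nu$.

**Proposition 1.** *Let $\kappa$ denote joint cumulants under $\pi_\nu$. The $k$-th derivative of $\mathcal H$ is*
$$\mathcal H^{(k)}(\nu)[\delta_1,\dots,\delta_k]=\kappa(H_\nu,\gamma p\delta_1,\dots,\gamma p\delta_k)+\sum_{i=1}^k\kappa\big(H_{\delta_i},(\gamma p\delta_l)_{l\ne i}\big).\tag{1}$$

*Proof.* Replacing $\nu$ by $\nu+\sum z_i\delta_i$ adds $\sum z_iH_{\delta_i}$ to $H_\nu$ and tilts $\pi_\nu$ by $\exp(\sum z_i\gamma p\delta_i)$. Mixed derivatives of a tilted mean are joint cumulants. ∎

For $k=1$, the second term of (1) is $\int F^{\pi_\nu}\delta_1$, the cumulative weight of Bian et al. The first term is the response of prices to demand. Our estimator corrects for both, to high order.

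**The case $g<g_c$.** Let $\eta_j=2^{-j}n^{-u_0}$, and let $J$ be the first index with $\eta_J\le1/n$. We use two smoothers at level $j$.

- In features, $\Pi_j(x,x')$ is the kernel of the $L^2(dx)$ projection onto piecewise polynomials of degree less than $\beta$, on cubes of side $1/\lceil\eta_j^{-s/\beta}\rceil$. These cubes have volume of order $\eta_j^D$.
- In price, take $K\in C_c^\infty(0,1)$ with integral one and vanishing moments of orders $1,\dots,\ell$. Take a smooth $\chi$ equal to $1$ on $[0,1/3]$ and to $0$ on $[2/3,1]$. Set
$$K_j(p,p')=\eta_j^{-1}\Big[\chi(p)K\Big(\frac{p'-p}{\eta_j}\Big)+(1-\chi(p))K\Big(\frac{p-p'}{\eta_j}\Big)\Big].$$

Define $W_j(x,p;O)=\Pi_j(x,X)K_j(p,P)Y/q(X,P)$ and $\mu_j=\mathbb EW_j$.

Split the sample into equal folds $0,\dots,\bar k$, where $\bar k$ is a large constant. The pilot $\widehat\mu$ is the average of $W_0$ over fold $0$. Let $\widehat p(x)$ maximize $p\widehat\mu(x,p)$. Let $\Phi_x=\mathcal H^r$, computed on the window $\mathcal W_x=[\widehat p(x)-L\omega,\widehat p(x)+L\omega]$.

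Put $U_0=W_0-\widehat\mu$ and $U_j=W_j-W_{j-1}$ for $j\ge1$. Let $\Delta_j$ be the mean of $U_j$ given the pilot, so that $\sum_{j\le J}\Delta_j=\mu_J-\widehat\mu$. For $\mathbf j\in\{0,\dots,J\}^k$, let
$$T_{\mathbf j}=\int\Phi_x^{(k)}(\widehat\mu)[\Delta_{j_1},\dots,\Delta_{j_k}]\,f(x)\,dx,$$
where each function is evaluated at $(x,\cdot)$. Replacing $\Delta_{j_i}$ by the average of $U_{j_i}$ over fold $i$ gives a conditionally unbiased estimator $\widehat T_{\mathbf j}$.

Order the scales of $\mathbf j$ as $\eta_{(1)}\le\dots\le\eta_{(k)}$, and write $\bar\eta=\max(\eta,\omega)$. Define
$$B_{\mathbf j}=\bar\eta_{(1)}^{\,1-k}\prod_{i=1}^k\frac{\eta_{(i)}^s}{\bar\eta_{(i)}},\qquad N_{\mathbf j}^2=\frac1{n\eta_{(1)}^{2s}\bar\eta_{(1)}}\prod_{i=2}^k\frac1{n\eta_{(i)}^{A+D}}.\tag{2}$$
Up to logarithms, $B_{\mathbf j}$ bounds $|T_{\mathbf j}|$ and $B_{\mathbf j}N_{\mathbf j}$ bounds the standard deviation of $\widehat T_{\mathbf j}$. We estimate a term only when the second bound is the smaller:
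$$\widehat{\mathcal S}=\int\Phi_x(\widehat\mu)f(x)\,dx+\sum_{k=1}^{\bar k}\frac1{k!}\sum_{\mathbf j:\,N_{\mathbf j}\le1}\widehat T_{\mathbf j}.\tag{3}$$
The estimate is clipped to a fixed bounded interval containing all possible values of the target. If (3) is undefined, we return any point of that interval.

**The case $g>g_c$.** Choose $g_1$ slightly below $g_c$. Apply (3) at the $\ell+1$ dispersions $in^{-g_1}$, for $i=1,\dots,\ell+1$. Interpolate the results by a polynomial of degree $\ell$ in the dispersion, and evaluate it at $\omega$.

## 5 Theoretical Analysis

### 5.1 The Minimax Exponent

For integers $k\ge1$, define
$$v_k=\frac{k}{kA+(k-1)D},\qquad w_k(g)=\frac{k-g}{2ks+(k-1)(D+1)},$$
$$F_k(g)=ks\,w_k(g)-(2k-1)g,\qquad G_k(u)=(s-k)u+g_c(k-Au),$$
and
$$\rho_k(g)=\begin{cases}F_k(g),&g\le v_k,\\ \min\{G_k(v_k),G_k(g)\},&g>v_k.\end{cases}$$

**Theorem 1.** *Under Assumptions 1–3, for every $r\neq0$ and every $g\in(0,\infty]$ other than $g_c$,*
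$$\mathfrak R_n(\gamma_n)=n^{-\rho(g)+o(1)}.$$
*For $g<g_c$, the exponent is $\rho(g)=\min_{k\ge1}\rho_k(g)$. For $g>g_c$, it is*
$$\rho(g)=\rho_\infty:=\min\Big\{\frac{s-1}{2s+1},\ \frac{4s-6}{4s+2+D},\ \frac{(s-1)^2}{2s+1+D}\Big\}.$$

Appendix B proves the lower bound. Appendix C proves the upper bound for the estimators of Section 4.

The three terms of $\rho_\infty$ equal $av_1$, $(2s-3)v_2$ and $ag_c$. We use the following facts repeatedly. Each follows by substitution.

- **(E1)** $v_k\downarrow u_0$, and $F_k(v_k)=G_k(v_k)=(1+k(s-2))v_k$.
- **(E2)** If $g\le v_k$, then $w_k(g)\ge v_k$. Hence $F_k(g)\ge(1+k(s-2))g$, strictly if $g<v_k$.
- **(E3)** $G_k(u)=G_1(u)+(k-1)(g_c-u)$, and $G_1$ is positive and increasing on $[0,\infty)$.
- **(E4)** $\rho_1(g)=\frac12-\frac32\min(g,v_1)$.

For $g<g_c$, (E2) and (E3) give $\rho_k(g)\to\infty$ as $k\to\infty$, so the minimum is attained. By (E4) and the formula for $\rho_\infty$, we have $\rho(g)<1/2$ throughout.

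### 5.2 A Discontinuity at the Critical Temperature

**Proposition 2.** *The left limit $\rho(g_c-)$ exists and is at least $\rho_\infty$. It is strictly larger if and only if the third term of $\rho_\infty$ is strictly the smallest, that is,*
$$D>(s-2)(2s+1)\quad\text{and}\quad(6s-7-s^2)D>2(s-2)^2(2s+1).$$
*In particular, for every $s<3+\sqrt2$ the exponent jumps once $D$ is large enough.*

For intuition, consider a small ripple in the revenue curve with wavelength about $n^{-g_c}$. It moves the optimal price by about $n^{-ag_c}$, in a direction that depends on the ripple's phase at $p^*(x)$. The data cannot reveal this phase, so the effect cannot be corrected even if the ripple is known. A policy with dispersion above $n^{-g_c}$ averages over many wavelengths, and its nearly Gaussian shape damps the ripple exponentially. The obstruction therefore disappears abruptly.

### 5.3 Terms of Every Order

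**Proposition 3.** *For each $k\ge3$, let $s=2(k-1)^2/(k(k-2))$ and $g=u_0$. For all large $D$, the minimum defining $\rho(g)$ is attained only at order $k$.*

Both propositions are proved in Appendix D. The next example shows that several orders can occur in a single model.

**Example 1.** Let $s=\beta=5/2$ and $d=6$, so that $g_c=1/8$. Comparing the linear pieces in Theorem 1 gives the following table.

| Range of $g$ | $\rho(g)$ | Decisive term |
|---|---|---|
| $(0,\ 3/61]$ | $(1-3g)/2$ | order 1 |
| $[3/61,\ 185/1937]$ | $(10-56g)/17$ | order 2 |
| $[185/1937,\ 1/10]$ | $(45-305g)/58$ | order 3 |
| $[1/10,\ 29/278]$ | $(3-10g)/8$ | order 3 |
| $[29/278,\ 1/9]$ | $(10-56g)/17$ | order 2 |
| $[1/9,\ 1/8)$ | $(1-g)/4$ | order 2 |
| $(1/8,\ \infty]$ | $3/16$ | ripple |

At $g=1/8$, which corresponds to $\gamma=n^{1/4}$, the exponent falls from $7/32$ to $6/32$.

## 6 Conclusions and Managerial Implications

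A root-$n$ interval for a fitted pricing policy describes that policy. It should not be read as an interval for the policy the firm approaches as it learns demand. For that target, the firm's price randomization determines how precise an audit can be. Randomization finer than $n^{-g_c}$ does not improve the exponent, while slightly coarser randomization can improve it by a fixed amount.

Theorem 1 identifies exponents and leaves subpolynomial factors open. It does not cover $g=0$ or $g=g_c$. The upper bound uses a known design density and known smoothness. The lower bound remains valid when these are unknown.

## Appendix A. Auxiliary Results

Constants $c,C>0$ may depend on the model parameters and on fixed orders and exponents. They do not depend on $n$, $x$ or $\mu$. We take $n$ large and often omit $x$.

**Lemma 1 (Shape of revenue).** *The maximizer $p^*$ is unique, lies in $[c,1-c]$, and satisfies $H(p^*)\ge c$. We have $R(p^*)-R(p)\asymp(p-p^*)^2$ on $[0,1]$, and $R''\le-c$ within distance $c$ of $p^*$. Consequently $c\le h_\gamma\le1$, and for $\gamma<\infty$,*
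$$\pi_\gamma(p)\le C\omega^{-1}e^{-c(p-p^*)^2/\omega^2}.\tag{4}$$

*Proof.* Since $\mu(p)\ge1-Mp$, we have $\max R\ge1/(4M)$. Hence $p^*$ and $\mu(p^*)$ are at least $1/(4M)$. The Lipschitz bound then gives $1-p^*\ge c$ and $H(p^*)\ge c$.

The function $\log R=\log p+\log\mu$ is $1$-strongly concave where it is finite. Thus $R(p)\le R(p^*)e^{-(p-p^*)^2/2}$ and $R''(p^*)\le-R(p^*)$. The claims about $R$ follow because $R''$ is bounded and uniformly Hölder continuous. They imply (4), and they imply $\pi_\gamma([0,p^*])\ge c$, which gives $h_\gamma\ge c$. ∎

**Lemma 2 (Extrapolation).** *Let $\omega_1\le n^{-c}$. For each $\mu\in\mathcal M$, the map $\omega\mapsto\mathcal S^r(\pi_{\omega^{-2}})$ on $[0,\omega_1]$ is within $C(\omega_1^a+n^{-1})$ of a polynomial of degree at most $\ell$.*

*Proof.* Substituting $p=p^*+\omega y$ gives
$$h_\gamma=H(p^*)+\omega\frac{\int b_\omega(y)e^{\Psi_\omega(y)}dy}{\int e^{\Psi_\omega(y)}dy},$$
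where $\Psi_\omega(y)=\omega^{-2}[R(p^*+\omega y)-R(p^*)]$ and $b_\omega(y)=\omega^{-1}[H(p^*+\omega y)-H(p^*)]$. By (4), restricting to $|y|\le L$ costs $O(n^{-1})$.

Replace $R$ and $H$ by their Taylor polynomials of degree $\ell$ at $p^*$. This changes $\Psi_\omega$ and $b_\omega$ by $O(\omega^{s-2}|y|^s)$. Both versions of $\Psi_\omega$ lie between $-Cy^2$ and $-cy^2$, so $h_\gamma$ changes by $O(\omega^{s-1})$.

The new expression has uniformly bounded derivatives of every fixed order in $\omega$, and so does its $r$-th power. Expand that power to degree $\ell$ and integrate over $x$. ∎

**Lemma 3 (Cumulants at low temperature).** *Let $L^2\le\Gamma\le n$. Consider the density proportional to $e^{\Gamma\Psi(y)}$ on $|y|\le L/\sqrt\Gamma$, where $\Psi'(0)=0$, $\Psi''\le-c$ and $\|\Psi''\|_{C^{2l}}\le C$. Then*
$$|\kappa(Z_0,\dots,Z_l)|\le C\,\Gamma^{-l}\prod_{i=0}^l\|Z_i\|_{C^{2l}}.$$

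*Proof.* The case $l=0$ is immediate. For $l\ge1$, put
$$v(y)=\frac{Z_0(y)-Z_0(0)}{\Psi'(y)}=\frac{\int_0^1Z_0'(ty)\,dt}{\int_0^1\Psi''(ty)\,dt}.$$
Then $\|v\|_{C^{m-1}}\le C\|Z_0\|_{C^m}$ for $1\le m\le2l$. Let $\pi_z$ be the density tilted by $\exp(\sum_{i\ge1}z_iZ_i)$. Integrating $(v\pi_z)'$ shows that
$$\mathbb E_z\Big[\Gamma(Z_0-Z_0(0))+v'+\sum_{i\ge1}z_ivZ_i'\Big]$$
equals the difference of the endpoint values of $v\pi_z$. Apply $\partial_{z_1}\cdots\partial_{z_l}$ at zero to obtain
$$\Gamma\kappa(Z_0,\dots,Z_l)=-\kappa(v',Z_1,\dots,Z_l)-\sum_{i\ge1}\kappa\big(vZ_i',(Z_m)_{m\ne0,i}\big)+\mathrm{err}.$$
The density at the endpoints is at most $C\sqrt\Gamma e^{-cL^2}\le\Gamma^{-l}$. Hence $|\mathrm{err}|\le C\Gamma^{-l}\|v\|_\infty\prod_{i\ge1}\|Z_i\|_\infty$.

Each use of this identity gains a factor $\Gamma^{-1}$, costs at most two derivatives, and removes at most one argument. It can therefore be applied $l$ times. Bound the remaining cumulants by products of sup norms. ∎

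For the next lemma, fix $k\geq1$ and a demand function $\bar\mu$. Take disjoint cells $Q\subset[0,1]^{d+1}$ on which $1/5\le\bar\mu\le4/5$. Take functions $\delta_{Q,1},\dots,\delta_{Q,k}$ supported in $Q$, with sup norms tending to zero uniformly. Suppose that
$$\mu_\theta=\bar\mu+\sum_{Q,i}\theta_{Q,i}\delta_{Q,i}\in\mathcal M\qquad\text{whenever all }|\theta_{Q,i}|\le1.$$
Under the prior $\mathsf P_\pm$, the vectors $\theta_Q$ are independent and uniform on the sign vectors with product $\pm1$. For a smooth function $\Xi$ of one such vector, the difference of prior means is
$$\mathsf E_+\Xi-\mathsf E_-\Xi=2^{1-k}\int_{[-1,1]^k}\partial_1\cdots\partial_k\Xi.\tag{5}$$

**Lemma 4 (Parity priors).** *Let $\lambda_{Q,i}=n\|\delta_{Q,i}\|_2^2$. Suppose that $\lambda_{Q,i}\le C$ and $\sum_Q\prod_i\lambda_{Q,i}\to0$. If the two prior means of $\mathcal S^r(\pi_\gamma)$ differ by $\varepsilon_n$, and both prior standard deviations are $o(\varepsilon_n)$, then $\mathfrak R_n(\gamma)\ge c\varepsilon_n$.*

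*Proof.* Condition on the design points. The outcomes in different cells are then independent under each mixture. Fix a cell, and write $\delta_i(l)$ and $\bar\mu_l$ for values at a design point $l$ in it. The likelihood ratio relative to $\bar\mu$ is
$$\mathcal L_\theta=\prod_l\Big(1+e_l\sum_i\theta_i\delta_i(l)\Big),\qquad e_l=\frac{Y_l-\bar\mu_l}{\bar\mu_l(1-\bar\mu_l)}.$$
Under $\bar\mu$, the $e_l$ are independent, centered and bounded by $5$. Let $\mathcal L_\pm=\mathsf E_\pm\mathcal L_\theta$. The average of the two priors is uniform on all sign vectors. Jensen's inequality and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ therefore give
$$\mathcal L_++\mathcal L_-\ge2\exp\Big(-25\sum_{l,i}\delta_i(l)^2\Big).$$

Expand $\mathcal L_+-\mathcal L_-$ in the orthogonal products $\prod_{l\in S}e_l$. The coefficient of $S$ is $2\sum_\sigma\prod_{l\in S}\delta_{\sigma(l)}(l)$, summed over maps $\sigma:S\to\{1,\dots,k\}$ whose fibers all have odd size. Such maps are onto. By Cauchy–Schwarz, the squared Hellinger distance in this cell is at most
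$$\mathbb E_{\bar\mu}\frac{(\mathcal L_+-\mathcal L_-)^2}{\mathcal L_++\mathcal L_-}\le2e^{25\sum_{l,i}\delta_i(l)^2}\sum_SC^{|S|}\sum_{\sigma\text{ onto}}\ \prod_{l\in S}\delta_{\sigma(l)}(l)^2 .$$
Now average over the independent design points. There are at most $n^m/m!$ sets of size $m$, so the result is at most
$$C\sum_m\frac{C^m}{m!}\sum_{\sigma\text{ onto}}\ \prod_{l=1}^m\lambda_{Q,\sigma(l)}=C\prod_i(e^{C\lambda_{Q,i}}-1)\le C\prod_i\lambda_{Q,i}.$$

Squared Hellinger distance is subadditive over the cells, so the total variation distance between the mixtures tends to zero. By the Markov and Chebyshev inequalities, an estimator with risk below a small multiple of $\varepsilon_n$ would distinguish them. This is a contradiction. ∎

## Appendix B. Proof of Theorem 1: Lower Bound

Write $t=p-1/2$. We perturb the demand $1-p$, whose revenue is $1/4-t^2$. Perturbations are specified for revenue, and the demand perturbation is obtained by dividing by $p$.

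Fix $\phi\in C_c^\infty(-1,1)$ with $0\le\phi\le1$ and $\phi=1$ on $[-1/2,1/2]$. Let $\phi_j(y)=y^j\phi(y)$. Given a scale $\eta$, divide the feature space into cubes of side $1/\lceil\eta^{-s/\beta}\rceil$. Let $\psi(x)\in[0,1]$ place a rescaled copy of a fixed nonzero smooth bump inside each cube.

In each construction, the total perturbation is supported in $|t|\le1/4$, has both Hölder norms $O(c_0)$, and is $o(1)$ in the $C^2$ norm in price. On this range, $1-p$ is strictly decreasing and strongly log-concave. Hence $\mu_\theta\in\mathcal M$ when the constant $c_0$ is small.

We bound prior variances by the sum over cells of the squared oscillation of the target (Efron–Stein). We abbreviate $h_\gamma(x)$ to $h$.

### B.1 Construction I: Bumps Narrower Than the Price Dispersion

Suppose $g\le v_k$. Take $u>w_k(g)$ and $\eta=n^{-u}$. By (E2), $\eta=o(\omega)$ and $n\eta^{A+D}\le1$.

Place a number of order $\omega/\eta$ of disjoint intervals $(t_l-\eta,t_l+\eta)$ in $[\omega,2\omega]$. A cell is the product of a feature cube and one such interval. All $k$ revenue perturbations in the cell equal $c_0\eta^s\psi(x)\phi((t-t_l)/\eta)$. Then
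$$\sum_Q\prod_i\lambda_{Q,i}\le C\omega\eta^{-1-D}(n\eta^{A+D})^k\to0 .$$

Let $m=\gamma\eta^s$, which tends to zero. For every $\theta$, the softmax density is within a factor $1+o(1)$ of the unperturbed one. The mean of $t$ is therefore $o(\omega)$. Since $H'=-1/2+t+o(1)$, we have $h-H\asymp\omega$ for $t\in[\omega,2\omega]$. The density there has order $1/\omega$.

Fix $x$ and $\theta$. Add $z\eta^s\phi((t-t_l)/\eta)$ to revenue and differentiate $h$ at $z=0$ using (1), with $Z=m\phi((t-t_l)/\eta)$. For $j\ge1$,
$$\mathbb EZ^j=O(m^j\eta/\omega),\qquad-\mathbb E[(H-h)Z^j]\asymp\eta m^j .$$
Expand the cumulant of $H-h$ and $j$ copies of $Z$ into moments. Every term other than $\mathbb E[(H-h)Z^j]$ is $O(\eta m^j\cdot\eta/\omega)$. The second part of (1) is $O(\eta^{s+1}m^{j-1})=O(\omega^2\eta m^j)$. Hence $-\partial_z^jh\asymp\eta m^j$, and
$$\partial_z^k(h^r)=rh^{r-1}\partial_z^kh+O(\eta^2m^k)$$
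has a fixed sign and order $\eta m^k$.

The mixed derivative in $\theta_Q$ is this quantity times $(c_0\psi(x))^k$. Switch the cells from $\mathsf P_-$ to $\mathsf P_+$ one at a time and apply (5). This gives
$$\varepsilon_n\asymp\omega m^k=\eta^{ks}\omega^{1-2k}.$$
Its exponent tends to $F_k(g)$ as $u\downarrow w_k(g)$.

One cell changes the target by $O(\eta^{1+D}m)$. The prior variance is therefore at most
$$C\omega\eta^{1+D}m^2\le\frac{C}{n\omega^3}=n^{-2\rho_1(g)+o(1)}.\tag{6}$$

### B.2 Construction II: One Narrow Bump and $k-1$ Tilts

For $k\ge2$, take $v_k<u<\min(g,g_c,v_1)$. The number $(k-Au)u_0/(k-1)$ lies in $(u_0,u)$. Choose $u'<u$ slightly above it. For $k=1$, take $v_1<u<g$ and $u'=u$. Put $\xi=n^{-u}$ and $\eta=n^{-u'}$.

The cells are the feature cubes at scale $\eta$, times $\{|t|\le1/4\}$. The first revenue perturbation in a cell is $c_0\xi^s\psi\,\phi_k(t/\xi)$. The other $k-1$ equal $c_0\eta^s\psi\,\phi_1(t/\eta)$. All $\lambda_{Q,i}$ are bounded, and
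$$\sum_Q\prod_i\lambda_{Q,i}\le Cn\xi^A(n\eta^{A+D})^{k-1}\to0 .$$

Fix $x$ and put $y=t/\xi$. The demand curve depends on $\theta$ only through
$$\alpha=c_0\psi\,\xi^{s-2}\theta_1,\qquad\tau=c_0\psi\,\eta^a\xi^{-1}\sum_{i\ge2}\theta_i .$$
Both tend to zero, since $s>2$ and, for $k\ge2$, $au'>g_c>u$. On $|y|\le1/2$,
$$R=\tfrac14+\xi^2\Psi(y),\qquad\Psi(y)=-y^2+\alpha y^k+\tau y .$$
On the same range, $(H-1/8)/\xi\to-y/2$, together with all derivatives in $(y,\alpha,\tau)$. Let $y^*(\alpha,\tau)$ maximize $\Psi$ there. We claim that, on a small fixed neighborhood of $(\alpha,\tau)=0$,
$$\frac{h^r-8^{-r}}{\xi}\longrightarrow-\frac{r8^{1-r}}2\,y^*(\alpha,\tau)\quad\text{in }C^k.\tag{7}$$

For $|y|\ge1/4$ we have $R\le1/4-t^2/2$, so $y^*$ is the global maximizer. This proves (7) for $\gamma=\infty$.

For finite $\gamma$, let $\Gamma=\gamma\xi^2\ge n^c$. The region $|y-y^*|>1/3$ contributes $O(\Gamma^Ce^{-c\Gamma})$, with all parameter derivatives. On the rest, substitute $y=y^*+z/\sqrt\Gamma$. The weight becomes
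$$\exp\Big(z^2\int_0^1(1-v)\Psi''(y^*+vz/\sqrt\Gamma)\,dv\Big).$$
This weight and its parameter derivatives are dominated by polynomials in $|z|$ times $e^{-z^2/2}$. Dominated convergence gives $(h-1/8)/\xi\to-y^*/2$ in $C^k$, which implies (7).

The first-order condition is $2y^*=\tau+k\alpha(y^*)^{k-1}$. It gives $\partial_\alpha\partial_\tau^{k-1}y^*(0,0)=k!/2^k\ne0$. By (5) and (7),
$$\varepsilon_n\asymp\xi\cdot\xi^{s-2}(\eta^a/\xi)^{k-1}.$$
Its exponent is $au$ for $k=1$. For $k\ge2$, the exponent tends to $G_k(u)$ as $u'$ decreases to its limit.

By (7), $h^r$ oscillates by $O(\eta^a)$. The prior standard deviation is therefore at most
$$C\eta^{a+D/2}\le Cn^{-(1-3u_0)/2}.\tag{8}$$

### B.3 Construction III: A Known Ripple

Suppose $g>g_c$. Choose a large even $k>a$ and $u>v_k$ such that $au<g$. Put $\eta=n^{-u}$ and $\xi=c_0\eta^a/2$, so that $\omega=o(\xi)$. Let
$$\varrho(t)=\xi^s\phi(4t)\sin(t/\xi),$$
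and let $\bar\mu$ have revenue $1/4-t^2+c_0\varrho(t)$.

Use cells as in Construction II, with all $k$ revenue perturbations equal to $c_0\eta^s\psi\,\phi_1(t/\eta)$. Since $u>v_k$, we have $\sum_Q\prod_i\lambda_{Q,i}\le C\eta^{-D}(n\eta^{A+D})^k\to0$. On $|t|\le\eta/2$, the perturbations add $\tau t$ to revenue, where $\tau=2\xi\psi\sum_i\theta_i$.

Let the coefficient of $\varrho$ be a variable $\alpha\in[0,c_0]$. The maximizer is $t^*=\tau/2+O(\xi^a)$, and $R''\to-2$ uniformly. Hence $(t-t^*)/\omega$ converges in law to $N(0,1/2)$, with the uniform tail bound (4).

The functions $H$ and $\xi^{-a}\varrho$ are uniformly Lipschitz. Within $O(\omega)$ of $t^*$, their slopes are $-1/2+o(1)$ and $\cos(\tau/2\xi)+o(1)$. Formula (1) gives
$$\partial_\alpha h=\gamma\operatorname{Cov}(H,\varrho)+O(\xi^s)=-\tfrac14\xi^a\Big[\cos\Big(\psi\sum_i\theta_i\Big)+o(1)\Big].$$
For $\gamma=\infty$, the same formula follows by differentiating the first-order condition. Integrating in $\alpha$,
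$$h^r=h^r|_{\alpha=0}-\tfrac14c_0r8^{1-r}\xi^a\cos\Big(\psi\sum_i\theta_i\Big)+o(\xi^a).$$

At $\alpha=0$, the law of $t$ is, up to $O(e^{-cL^2})$ in total variation, that of $\tau/2+\omega Z$. Here $Z$ is $N(0,1/2)$ truncated to $[-L,L]$. On this range,
$$H=\tfrac12(\tfrac12-t)^2+\tau\Big(I_n-\int_0^t\frac{z\,dz}{1/2+z}\Big)$$
for a bounded constant $I_n$. Thus, up to $O(e^{-cL^2})$, $h^r|_{\alpha=0}$ is a function of $\tau$ with bounded derivatives. By (5), it contributes $O(\xi^k)=o(\xi^a)$ to the difference of prior means.

Finally,
$$(\mathsf E_+-\mathsf E_-)\cos\Big(\psi\sum_i\theta_i\Big)=2(-1)^{k/2}\sin^k\psi ,$$
which has a fixed sign. Hence $\varepsilon_n\asymp\xi^a\asymp n^{-a^2u}$. The exponent tends to $ag_c$ as $k\to\infty$ and $u\downarrow u_0$. Since $h^r$ oscillates by $O(\eta^a)$, the bound (8) holds again.

### B.4 Combining the Constructions

For $k=1$ the priors are point masses, so the variance condition of Lemma 4 is automatic.

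Let $g<g_c$, and let $k$ be the smallest minimizer of $\rho_k(g)$. If $k=1$, use Construction I when $g\le v_1$, and Construction II with $u\downarrow v_1$ otherwise. If $k\ge2$, then $\rho_k(g)<\rho_1(g)$, and there are two cases.

- If $g\le v_k$, use Construction I. The variance condition follows from (6).
- If $g>v_k$, then $\rho_k(g)$ is the minimum of $G_k$ on $[v_k,g]$. By (E3), it is attained below $v_1$, so Construction II approaches it. The variance condition follows from (8) and (E4), because $u_0<\min(g,v_1)$.

Now let $g>g_c$. There are three cases.

- If $\rho_\infty=av_1$, then $v_1\le g_c<g$. Use Construction II with $k=1$ and $u\downarrow v_1$.
- If $\rho_\infty=(2s-3)v_2$, then $v_2<g_c$. Use Construction II with $k=2$ and $u\downarrow v_2$.
- Otherwise, use Construction III.

In the last two cases the variance condition follows from (8), since $\rho_\infty\le av_1<(1-3u_0)/2$. Lemma 4 now gives $\mathfrak R_n(\gamma_n)\ge n^{-\rho(g)-o(1)}$. ∎

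## Appendix C. Proof of Theorem 1: Upper Bound

Sections C.1–C.5 treat $g<g_c$. In this case $\gamma\le n$.

### C.1 The Pilot

For each fixed $m$, $|\partial_p^mW_j|\le C\eta_j^{-1-D-m}$. This derivative vanishes unless $X$ lies in the level-$j$ cube containing $x$ and $|P-p|\le\eta_j$.

Projection in $x$ changes $\mu$ by $O(\eta_j^s)$. Within $O(\eta_j)$ of any price, $\mu(x,\cdot)$ differs by $O(\eta_j^s)$ from a polynomial that both $K_j$ and $K_{j-1}$ reproduce. Therefore
$$\|\mu_j-\mu\|_\infty\le C\eta_j^s,\qquad\|\partial_p^m\Delta_j\|_\infty\le C\eta_j^{s-m}\quad(j\ge1).\tag{9}$$
Using a linear polynomial instead gives $\|\partial_p^m\mu_0\|_\infty\le C\eta_0^{2-m}$ for $m\ge2$.

Since $n\eta_0^{A+D}=1$, the variance of $\partial_p^m\widehat\mu$ is $O(\eta_0^{2s-2m})$, and each summand in its average is $O(\eta_0^{2s-m})$. Apply Bernstein's inequality on a grid of polynomial size in each cube. With probability at least $1-C/n$,
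$$\|\partial_p^m\Delta_0\|_\infty\le L\eta_0^{s-m}\qquad(m\le2\bar k+2).\tag{10}$$
The complement contributes $O(1/n)$ to the risk. We condition on a pilot satisfying (10).

Summing (9) over all levels and adding (10) gives $\|\partial_p^m(\widehat\mu-\mu)\|_\infty\le CL\eta_0^{s-m}$ for $m\le2$. By Lemma 1,
$$|\widehat p-p^*|\le CL\eta_0^a=CLn^{-g_c}=o(\omega).$$
Moreover, $\widehat R=p\widehat\mu$ satisfies $\widehat R'(\widehat p)=0$. On $\mathcal W_x$ it satisfies $\widehat R''\le-c$ and $|\widehat R^{(m)}|\le C\eta_0^{2-m}$ for $2\le m\le2\bar k+2$. The pilot policy $\widehat\pi_x=\pi_{\widehat\mu(x,\cdot)}$ has density at most $C/\omega$.

### C.2 The Taylor Expansion

By (4), restricting prices to $\mathcal W_x$ changes $h_\gamma$ by $O(1/n)$. Replacing $\mu$ by $\mu_J$ changes it by $O(\gamma\eta_J^s)=O(1/n)$.

Let $\Delta=\mu_J-\widehat\mu$. Because $g<g_c$, the oscillation of $\gamma p\Delta$ on $\mathcal W_x$ is at most $CL^2\eta_0^a/\omega\le n^{-c}$. Also $\|H_\Delta\|_\infty\le n^{-c}$. Here $c$ does not depend on $\bar k$.

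Along the segment from $\widehat\mu$ to $\mu_J$, $\mathcal H$ is bounded away from zero. Cumulants of order at least two are unchanged by adding constants to their arguments. By (1), the $k$-th derivative of $\Phi_x$ along the segment is therefore $O(n^{-ck})$. For $\bar k\ge1/c$,
$$\mathcal S^r(\pi_\gamma)=\int\Phi_x(\widehat\mu)f(x)\,dx+\sum_{k=1}^{\bar k}\frac1{k!}\sum_{\mathbf j}T_{\mathbf j}+O(1/n).\tag{11}$$

### C.3 The Size of a Term

Call level $j$ *coarse* if $\eta_j\ge L\omega$, and *fine* otherwise. For a function $\delta$ of price and $p\in\mathcal W_x$, define
$$[\delta]_j(p)=\|\delta\|_{L^1[0,1]}+\begin{cases}\max_{0\le m\le2\bar k}\eta_j^m\sup_{\mathcal W_x}|\delta^{(m)}|,&j\text{ coarse},\\ |\delta(p)|,&j\text{ fine}.\end{cases}$$
By symmetry, we may take $\eta_{j_i}=\eta_{(i)}$. We abbreviate $[\delta_i]_{j_i}$ to $[\delta_i]$.

**Lemma 5.** *For smooth $\delta_1,\dots,\delta_k$ with $k\le\bar k$,*
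$$\big|\Phi_x^{(k)}(\widehat\mu)[\delta_1,\dots,\delta_k]\big|\le\frac{L^C\,\bar\eta_{(1)}^{\,1-k}}{\prod_i\bar\eta_{(i)}}\ \sum_{\mathcal P}\prod_{E\in\mathcal P}\int\prod_{i\in E}[\delta_i]\,d\widehat\pi_x,$$
*where $\mathcal P$ ranges over the partitions of $\{1,\dots,k\}$.*

*Proof.* We first bound (1). From $H_{\widehat\mu}$, and from $\gamma p\delta_i$ whenever $j_i$ is coarse, subtract the value at $\widehat p$. This does not change (1).

Suppose $j_1$ is fine, so that $\omega\le\bar\eta_{(1)}\le L\omega$. On $\mathcal W_x$, the argument coming from $H_{\widehat\mu}$ is at most $CL\omega$ in absolute value. The argument coming from $\gamma p\delta_i$ is at most $CL[\delta_i]/(\omega\bar\eta_{(i)})$, whether $j_i$ is coarse or fine. Also $|H_{\delta_i}|\le[\delta_i]$. Expanding the cumulants into moments gives the stated bound for $\mathcal H^{(k)}$.

Suppose instead that all levels are coarse. Put $\eta=\eta_{(1)}$ and $p=\widehat p+\eta y$. By Section C.1, Lemma 3 applies with $\Gamma=\gamma\eta^2$ and $\Psi(y)=\eta^{-2}[\widehat R(\widehat p+\eta y)-\widehat R(\widehat p)]$. As functions of $y$, the three kinds of argument have $C^{2\bar k}$ norms at most
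$$C\eta,\qquad C\gamma\frac{\eta}{\eta_{(i)}}[\delta_i],\qquad C[\delta_i],$$
respectively. Each term of (1) is thus at most $C\eta^{1-k}\prod_i([\delta_i]/\eta_{(i)})$.

In both cases, the same argument applies to any subset of the directions, with the same $\bar\eta_{(1)}$. By Faà di Bruno's formula, $\Phi_x^{(k)}$ is a sum, with bounded coefficients, of products of derivatives of $\mathcal H$ over the blocks of a partition. A partition with $b$ blocks gives the factor $\bar\eta_{(1)}^{\,b-k}\le\bar\eta_{(1)}^{\,1-k}$. ∎

By (9) and (10), $[\Delta_j]_j\le CL\eta_j^s$. Lemma 5 therefore gives
$$|T_{\mathbf j}|\le L^CB_{\mathbf j}.\tag{12}$$

### C.4 The Variance of a Term

The size and support of $W_j$, together with $\widehat\pi_x\le C/\omega$ and $[\widehat\mu]_0\le C$, imply
$$\mathbb E[U_j]_j(p)\le C,\qquad\mathbb E\big([U_j]_j(p)^2\big)\le C\eta_j^{-1-D},\qquad\iint[U_j]_j\,d\widehat\pi_x\,dx\le\frac C{\bar\eta_j}.\tag{13}$$
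The first two bounds hold at every $(x,p)$, and the third holds for every observation. At a coarse level, we use that the supremum of $|\partial_p^mW_j|$ over $\mathcal W_x$ vanishes unless $|P-\widehat p(x)|\le2\eta_j$.

The statistic $\widehat T_{\mathbf j}$ averages a kernel $\mathcal U(O_1,\dots,O_k)$ that takes one observation from each fold. Its Hoeffding decomposition gives
$$\operatorname{Var}\widehat T_{\mathbf j}\le C\sum_{\varnothing\ne I\subset\{1,\dots,k\}}n^{-|I|}\,\mathbb E\big(\mathbb E[\mathcal U\mid O_i,\ i\in I]^2\big).$$

Fix $I$ and let $i_*=\min I$. Apply Lemma 5 with $\delta_i=U_{j_i}$ for $i\in I$ and $\delta_i=\Delta_{j_i}$ otherwise. For each partition $\mathcal P$, what remains is the integral of $\prod_{i\in I}[\delta_i]$ against the probability measure $dx\,\widehat\pi_x^{\otimes|\mathcal P|}$. By Cauchy–Schwarz, independence and (13),
$$\mathbb E\Big(\int\prod_{i\in I}[\delta_i]\Big)^2\le\mathbb E\Big(\int[\delta_{i_*}]\cdot\int[\delta_{i_*}]\prod_{i\in I\setminus\{i_*\}}[\delta_i]^2\Big)\le\frac C{\bar\eta_{(i_*)}}\prod_{i\in I\setminus\{i_*\}}\eta_{(i)}^{-1-D}.$$
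The contribution of $I$ is therefore at most
$$L^CB_{\mathbf j}^2\,\frac1{n\eta_{(i_*)}^{2s}\bar\eta_{(i_*)}}\prod_{i\in I\setminus\{i_*\}}\frac1{n\eta_{(i)}^{A+D}}.$$
Since $\eta_{(i_*)}\ge\eta_{(1)}$ and $n\eta_j^{A+D}\le1$ at every level,
$$\operatorname{Var}\widehat T_{\mathbf j}\le L^CB_{\mathbf j}^2N_{\mathbf j}^2.\tag{14}$$

There are at most $L^C$ tuples. By (11), (12) and (14), the risk of (3) is at most
$$L^C\max_{\mathbf j}B_{\mathbf j}\min(1,N_{\mathbf j})+C/n .$$

### C.5 The Largest Term

Write $\eta_{(i)}=n^{-u_i}$ and $\bar u_i=\min(u_i,g)$ for $1\le i\le k$, so that $u_1$ is the largest. By (2), uniformly in $\mathbf j$,
$$B_{\mathbf j}\min(1,N_{\mathbf j})=n^{-b-\Lambda_+/2+o(1)},$$
where $\Lambda_+=\max(\Lambda,0)$ and
$$b=\sum_{i=1}^k(su_i-\bar u_i)-(k-1)\bar u_1,\qquad\Lambda=k-2su_1-\bar u_1-\frac1{u_0}\sum_{i\ge2}u_i .$$

We show that $b+\Lambda_+/2\ge\rho_k(g)$. Increasing $u_1$ raises $b$ at rate at most $s$ and lowers $\Lambda/2$ at rate at least $s$. We may therefore assume $\Lambda\le0$.

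*Case $u_1\le g$.* Then
$$(k-1)u_1\ge\sum_{i\ge2}u_i\ge(k-Au_1)u_0,$$
which forces $u_1\ge v_k$. Hence
$$b=(s-k)u_1+a\sum_{i\ge2}u_i\ge G_k(u_1)\ge\rho_k(g).$$

*Case $u_1>g$.* Let $\Sigma=\sum_{i\ge1}u_i$. Then $\Lambda=k-g+(D+1)u_1-\Sigma/u_0$. Since $\Lambda\le0$ and $u_1\ge\Sigma/k$, we get $\Sigma\ge kw_k(g)$. Thus
$$b\ge s\Sigma-(2k-1)g\ge F_k(g).$$
Using $\bar u_i\le u_i$ for $i\ge2$, and then $2g_c<1$, we also have
$$b\ge su_1-kg+g_c(k-g-2su_1)\ge G_k(g).$$
One of these two bounds is at least $\rho_k(g)$.

This proves the upper bound for $g<g_c$.

### C.6 Beyond the Critical Temperature

Let $g>g_c$ and $0<g_1<g_c$. Since $0\le\omega\le n^{-g_1}$, the Lagrange weights for evaluation at $\omega$ from the nodes $in^{-g_1}$ are bounded. By Lemma 2 and the bound just proved, the extrapolated estimator has risk at most
$$n^{-\rho(g_1)+o(1)}+Cn^{-ag_1}.$$
Let $g_1\uparrow g_c$. Proposition 2, whose proof uses only the formula for $\rho$, gives $\min\{\rho(g_c-),ag_c\}\ge\rho_\infty$. Hence $\mathfrak R_n(\gamma_n)\le n^{-\rho_\infty+o(1)}$. ∎

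## Appendix D. Proofs of Propositions 2 and 3

### D.1 Proof of Proposition 2

Each $\rho_k$ is continuous by (E1). Fix $k_0$ with $v_{k_0}<g_c$. For $v_{k_0}<g\le g_c$ and $k>k_0$, (E3) gives $G_k(g)\ge G_{k_0}(g)$. Also $G_k(v_k)\to\infty$. Only finitely many orders therefore matter near $g_c$, and $\rho(g_c-)=\min_k\rho_k(g_c)$.

Let $\rho'=\min\{av_1,(2s-3)v_2\}$. We show that each $\rho_k(g_c)$ either exceeds $ag_c$ or is at least $\rho'$. It has one of three forms.

1. It equals $F_k(g_c)$ with $g_c<v_k$. This exceeds $ag_c$ by (E2).
2. It equals $G_k(g_c)=G_1(g_c)=ag_c+g_c(1-Ag_c)$. This exceeds $ag_c$ if $g_c<v_1$. Otherwise it is at least $G_1(v_1)=av_1$.
3. It equals $(1+k(s-2))v_k$. For $k\le2$, this is at least $\rho'$. For $k\ge s$, it exceeds $a^2u_0=ag_c$. For $3\le k<s$, it is at least $(2s-3)v_2$, because
$$\frac{1+k(s-2)}{1+2(s-2)}\ge\frac{(k-1)^2}{2k-3}\ge\frac{2(k-1)}k\ge\frac{v_2}{v_k}.$$

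Thus $\rho(g_c-)\ge\rho_\infty$, strictly if $ag_c<\rho'$.

If $\rho'\le ag_c$, the order $k\in\{1,2\}$ attaining $\rho'$ has $v_k\le g_c$. Then $\rho_k(g_c)\le\rho'=\rho_\infty$, and there is no jump.

Rearranging $ag_c<\rho'$ gives the two stated inequalities. Finally, $6s-7-s^2>0$ for $2<s<3+\sqrt2$. ∎

### D.2 Proof of Proposition 3

Since $g=u_0<v_m$, we have $\rho_m(g)=F_m(g)$ for every $m$. As $D\to\infty$, $F_1(g)/u_0\to\infty$. For each $m\ge2$,
$$\frac{F_m(g)}{u_0}\longrightarrow(s-2)(m-1)+\frac s{m-1}+2s-1 .$$
The choice of $s$ gives $s/(s-2)=(k-1)^2$, so this limit has its unique minimum at $m=k$. By (E2), $F_m(g)/u_0\ge1+m(s-2)$ for every $D$. This excludes all but finitely many $m$, so $k$ is the unique minimizer for large $D$. ∎
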